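\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\divop}{div}
\DeclareMathOperator{\KL}{KL}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\veps}{\varepsilon}

\title[A short analysis of multiscale integrators]{A short analysis of
multiscale integrators for irreversible Langevin samplers with multiple
attractors}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We give a short proof of the theorem of Lu and Spiliopoulos that split-step
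multiscale integrators for irreversible Langevin samplers converge to a
diffusion on a graph. The setting is theirs: a confining Morse potential on
$\RR^d$, $d\ge2$, a fast motion that is ergodic on the components of the regular
level sets, with or without regularizing noise, and a limiting diffusion that
does not explode. The stiffness parameter $\veps$ and the time steps
$\tau<\delta$ satisfy $(\tau/\veps)^{3/2}\ll\delta\ll\tau/\veps\ll1$. We absorb
the local errors of the integrator into its Gaussian noise. What remains is a
Markov chain that alternates an almost volume preserving map with a heat step.
An $H^1$ bound on its densities gives both the averaging along the edges and the
gluing conditions at the vertices.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the numerical integration of overdamped Langevin dynamics
with a large irreversible drift. Such a drift can be chosen to preserve the
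Gibbs measure while improving the efficiency of sampling \cite{HHS,RBS}. When
its size $1/\veps$ tends to infinity, the process moves rapidly along the level
sets of the potential $U$. Its slow component converges to a diffusion on the
graph whose points are the connected components of these level sets
\cite{FW93,FW,FWeber}. In the same limit the equation becomes stiff.

Multiscale integrators, such as the heterogeneous multiscale method (HMM)
\cite{ELV,ERV} and the FLAVORS scheme \cite{TOM}, are designed for this
situation. The scheme considered here switches the stiff terms on for a time
$\tau$ in each time step of length $\delta$. Lu and Spiliopoulos
\cite[Theorem~6]{LS} showed that it reproduces the diffusion on the graph, for
Morse potentials and ergodic fast motion, when
$(\tau/\veps)^{3/2}\ll\delta\ll\tau/\veps\ll1$. They first treat one well, using
estimates from \cite{TOM} and a Poisson equation on the level sets. For several
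wells they adapt the method of \cite[Chapter~8]{FW}, which requires exit time
bounds near both kinds of vertices and the asymptotics of the exit probabilities
near the saddles. We know of no other proof.

Our contribution is a simpler proof of this theorem, for the same class of
integrators and the same range of parameters. It has two steps.
\begin{enumerate}
\item Each local error, of size $(\tau/\veps)^{3/2}$, is treated as a shift of
the next Gaussian increment. The total cost in relative entropy is
$O((\tau/\veps)^3/\delta^2)$, which tends to zero by hypothesis. So the
integrator may be replaced by one explicit Markov chain.
\item This chain alternates an almost volume preserving random map with a heat
step. By Plancherel's identity and Nash's inequality, its time-averaged
densities are bounded in $H^1$. Their limits are constant on the components of
the level sets. An $H^1$ function cannot jump across a separatrix, and this
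gives the gluing condition.
\end{enumerate}
One well and several wells are handled together. No Poisson equation or
excursion estimate is needed, and we use neither the lemmas of \cite{LS,TOM} nor
the averaging theorem for the continuous dynamics. Apart from textbook tools, we
quote only the basic properties of the graph and of the limiting process,
recalled in Section~\ref{sec:averaging}. The proof is by compactness and gives
no rate of convergence.

Both steps have precedents. Girsanov's theorem and Pinsker's inequality were
applied to the Langevin algorithm by Dalalyan \cite{Dal}. Our first step is an
elementary instance of the shifting argument by which Altschuler and Chewi
\cite{AC} turn local errors into entropy bounds. In continuous time, averaging
on graphs has analytic proofs by Ishii and Souganidis \cite{IS}, Barret and von
Renesse \cite{BvR}, and Duong, Lamacz, Peletier and Sharma \cite{DLPS}. The last
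two are closest to our second step. In particular, the idea of deducing local
equilibrium and continuity at the vertices from a gradient bound on the density
appears in \cite{DLPS}. Density bounds that are uniform in an incompressible
drift come from Nash's method \cite{Nash}, which Cerrai and Xi \cite{CX} applied
to fast Hamiltonian flows. Energy estimates for a volume preserving map followed
by a heat step appear in \cite{FI}, and averaging through occupation measures in
\cite{Kurtz}. What we add is that the integrator can be brought within reach of
these energy arguments, although it has no explicit invariant measure and may
have no density. A related result for stochastic PDEs \cite{CLS} concerns a
scheme that uses the exact semigroup of the stiff diffusion.

Section~\ref{sec:hmm} describes the sampler and the integrator.
Section~\ref{sec:averaging} lists the assumptions and defines the limiting
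process. The theorem is stated and proved in Section~\ref{sec:analysis}.

\section{The irreversible sampler and its HMM integrator}\label{sec:hmm}

Let $d\ge2$ and $\beta>0$, and let $\pi(\mathrm{d}z)\propto e^{-U(z)/\beta}\ud z$
be the Gibbs measure on the state space $\RR^d$. The sampler is
\begin{equation}\label{eq:sde}
\ud Z^\veps_t=-\nabla U(Z^\veps_t)\ud t+\sqrt{2\beta}\ud W_t
+\frac1\veps\wt C(Z^\veps_t)\ud t
+\sqrt{\frac\kappa\veps}\,\sigma(Z^\veps_t)\ud W^o_t,
\qquad \wt C=C+\frac\kappa2\divop(\sigma\sigma^T).
\end{equation}
The Wiener processes $W$ and $W^o$ are independent, and the vector field $C$ is
divergence free and tangent to the level sets of $U$. The constant $\kappa\ge0$
is the strength of an optional noise along the level sets, which serves to make
the fast motion ergodic.

As in \cite{TOM,LS}, the integrator is built from a random one-step map
$\Phi^\alpha_s$, with step size $s$ and stiffness $\alpha\in\{0,1/\veps\}$. The
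only requirement is that, for all small $s$,
\begin{equation}\label{eq:local}
\Bigl(\EE\bigl|\Phi^\alpha_s(z)-z+s\nabla U(z)-\alpha s\wt C(z)
-\sqrt{2\beta s}\,\xi-\sqrt{\kappa\alpha s}\,\sigma(z)\xi'\bigr|^2\Bigr)^{1/2}
\le Ks^{3/2}(1+\alpha)^{3/2}
\end{equation}
for some independent standard normal vectors $\xi,\xi'$. It is enough that $K$
be uniform for $z$ in compact sets. For the Euler--Maruyama method the left side
is zero. The HMM integrator is
\begin{equation}\label{eq:hmm}
\bar Z^\veps_{(n+1)\delta}
=\bigl(\Phi^0_{\delta-\tau}\circ\Phi^{1/\veps}_\tau\bigr)(\bar Z^\veps_{n\delta}),
\qquad 0<\tau<\delta,
\end{equation}
with fresh randomness in each substep. We put
$\bar Z^\veps_t=\bar Z^\veps_{n\delta}$ for $n\delta\le t<(n+1)\delta$.

\section{The averaged process}\label{sec:averaging}

The next two conditions are the part of \cite[Conditions~1--3]{LS} that we use.

\begin{condition}\label{c:U}
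The potential $U$ is $\mc C^2$, and $U(z)\ge c|z|^2$ for some $c>0$ and all
large $|z|$. It has finitely many critical points, all non-degenerate, and no
two of them lie on the same connected component of a level set. The field $C$ is
$\mc C^1$, with $\divop C=0$ and $C\cdot\nabla U=0$.
\end{condition}

\begin{condition}\label{c:fast}
One of the following holds.
\begin{enumerate}
\item $\kappa=0$, and the flow of $C$ has a unique invariant probability measure
on each component of a level set that contains no critical point.
\item $\kappa>0$, the matrix $\sigma\sigma^T$ is smooth, and at non-critical
points its kernel is spanned by $\nabla U$. Near each critical point $z_k$, its
nonzero eigenvalues lie between two positive multiples of $|z-z_k|^2$.
\end{enumerate}
\end{condition}

For $d=2$ and $\kappa=0$ it is assumed in \cite{LS} that $C$ vanishes only at
critical points. The components in (1) are then periodic orbits, so (1) holds.

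Let $\Gamma$ be the set of connected components of the level sets of $U$, and
let $Q:\RR^d\to\Gamma$ be the projection. Then $\Gamma$ is a finite tree with
one unbounded edge \cite{FW,FWeber}. Its exterior vertices are the local extrema
of $U$, and its interior vertices are the components that contain a saddle. Two
or three edges meet at an interior vertex, at least one from above and one from
below. A point of the edge $I_i$ is written $(x,i)$, where $x$ is the value of
$U$, and $d_i(x)$ is the corresponding component. With $\ell$ the surface
measure, set
\[
T_i(x)=\oint_{d_i(x)}\frac{\mathrm{d}\ell}{|\nabla U|},\qquad
b_i(x)=2\beta\oint_{d_i(x)}|\nabla U|\ud\ell,\qquad
\wh f(x,i)=\frac1{T_i(x)}\oint_{d_i(x)}\frac{f\ud\ell}{|\nabla U|}.
\]
Thus $\wh f$ is the average of $f$ for the invariant measure of the fast
motion.\footnote{The formulas in \cite{LS} carry a weight $m$, an invariant
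density of the fast motion. Since Lebesgue measure is invariant, we take $m=1$.}
By the coarea formula, for functions $u$ on $\Gamma$ and $f$ on $\RR^d$,
\begin{equation}\label{eq:coarea}
\int (u\circ Q)\,f\ud z=\sum_i\int_{I_i}u\,\wh f\,T_i\ud x .
\end{equation}
Let $\mc L_0=-\nabla U\cdot\nabla+\beta\Delta$. The averaged operator on the edge
$I_i$ is
\begin{equation}\label{eq:LY}
\mc L^Yg=\wh{\mc L_0(g\circ Q)}
=\wh{\mc L_0U}\,g'+\frac{b_i}{2T_i}\,g''
=\frac{e^{x/\beta}}{2T_i}\bigl(e^{-x/\beta}b_i\,g'\bigr)'.
\end{equation}
The last equality holds because $b_i'=2\beta T_i\wh{\Delta U}$, by the
divergence theorem.

\begin{definition}\label{def:Y}
The domain $\mc D(\mc L^Y)$ consists of the bounded continuous functions $g$ on
$\Gamma$ such that $g$ is $\mc C^2$ inside the edges, $\mc L^Yg$ extends to a
bounded continuous function on $\Gamma$, and
\begin{equation}\label{eq:glue}
\sum_{i:\,I_i\sim O_j}\pm\, b_{ji}\,D_ig(O_j)=0
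\end{equation}
at every interior vertex $O_j$. The sum is over the edges that meet at $O_j$,
with the sign $+$ for those above $O_j$ and $-$ for those below. The numbers
$b_{ji}>0$ and $D_ig(O_j)$ are the limits at $O_j$ of $b_i$ and $g'$ along $I_i$.
\end{definition}

This operator generates a continuous strong Markov process $Y$ on $\Gamma$,
unique in law until it reaches $x=\infty$; see \cite[Theorem~3.1]{FW93} and
\cite[Chapter~8]{FW}. In \cite{LS} the process $Y$ has paths in
$\mc C([0,T];\Gamma)$ for every $T$. We record this part of the setting
explicitly.

\begin{condition}\label{c:Y}
The process $Y$ does not reach $x=\infty$ in finite time.
\end{condition}

This is automatic if $\int|\nabla U|^2\ud\pi<\infty$, since the scale function
$\int e^{x/\beta}b_i^{-1}\ud x$ of the unbounded edge then diverges. By
\eqref{eq:coarea} and \eqref{eq:LY}, the normalized speed measure of $Y$ is
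$\mu=\pi\circ Q^{-1}$, so $\mu$ is invariant for $Y$. We also need the
uniqueness of solutions to the stopped martingale problem for a Markov
generator, in the following form.

\begin{theorem}[{\cite[Theorems~4.4.1 and 4.6.1]{EK}}]\label{t:unique}
Assume Conditions~\ref{c:U} and \ref{c:Y}, and let $R$ exceed all critical
values of $U$. Let $y$ be a continuous process in the one-point compactification
$\bar\Gamma=\Gamma\cup\{\infty\}$, with the same initial law as $Y$. Suppose that
$g(y_t)-\int_0^t\mc L^Yg(y_r)\ud r$ is a martingale for every
$g\in\mc D(\mc L^Y)$ supported in $\{x<R+1\}$. Then $y$ and $Y$, each stopped on
entering $\{x\ge R\}$, have the same law.
\end{theorem}

The restriction on the support loses nothing, because any $g\in\mc D(\mc L^Y)$
can be cut off between the levels $R$ and $R+1$.

\section{Analysis of the HMM integrator}\label{sec:analysis}

The following statement contains \cite[Theorem~6]{LS}.

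\begin{theorem}\label{t:main}
Assume Conditions~\ref{c:U}, \ref{c:fast} and \ref{c:Y} and the estimate
\eqref{eq:local}. Let $\veps,\delta,\tau\downarrow0$ with $\tau<\delta$ and
\begin{equation}\label{eq:regime}
\frac\tau\veps\to0,\qquad\frac{\delta\veps}\tau\to0,\qquad
\Bigl(\frac\tau\veps\Bigr)^{3/2}\frac1\delta\to0 .
\end{equation}
Let $\bar Z^\veps_0$ have any fixed law, for instance a point mass, and let
$Y_0$ have the law of $Q(\bar Z^\veps_0)$. Then for every $T>0$ the process
$Q(\bar Z^\veps_\cdot)$ converges in distribution to $Y$ in the Skorokhod space
$D([0,T];\Gamma)$. Moreover, for bounded Lipschitz $\phi$ and $0<s<t$,
\begin{equation}\label{eq:obs}
\int_s^t\EE\,\phi(\bar Z^\veps_r)\ud r\longrightarrow
\int_s^t\EE\,\wh\phi(Y_r)\ud r .
\end{equation}
In particular, if the initial law is $\pi$, then for all $t>0$ and $\theta>0$,
\begin{equation}\label{eq:inv}
\frac1\theta\int_t^{t+\theta}\EE_\pi\phi(\bar Z^\veps_r)\ud r\longrightarrow
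\EE_\mu\wh\phi(Y_t)=\int\phi\ud\pi .
\end{equation}
\end{theorem}

In \cite{LS}, \eqref{eq:inv} is followed by the limit $\theta\downarrow0$, which
leaves the right side unchanged.

Section~\ref{sec:chain} replaces the integrator by an explicit chain, and
Section~\ref{sec:limit} finds the limit of that chain. We write $h=\tau/\veps$,
so that \eqref{eq:regime} reads
\[
h^{3/2}\ll\delta\ll h\ll1 .
\]
The parameters are always taken small enough. Constants $K$ and $c$ do not
depend on them, and $O(\cdot)$ and $o(\cdot)$ are uniform in the space variable.

\subsection{Reduction to an explicit chain}\label{sec:chain}

Fix $T>0$ and a level $R$ above all critical values of $U$. Put
$N=\lfloor T/\delta\rfloor$ and $E_R=\{U\le R+1\}$. Take cutoffs
$\chi\in\mc C_c^\infty(\RR^d)$ and $\chi_0\in\mc C_c^\infty(\RR)$ with
$\chi=\chi_0(U)=1$ near $E_R$, and set
\[
G=-\chi\nabla U,\qquad V=\chi_0(U)\,C,\qquad
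S=\chi\,(\kappa\sigma\sigma^T)^{1/2},\qquad \gamma=\tfrac12\divop(S^2).
\]
These coefficients have compact support and satisfy $\divop V=0$,
$V\cdot\nabla U=0$ and $S\nabla U=0$. On $E_R$ we have $G=-\nabla U$ and
$V+\gamma=\wt C$.

If $\kappa=0$, then $S$ and $\gamma$ vanish. If $\kappa>0$, let
$\lambda=\lambda(z)>0$ be the distance from a non-critical point $z$ to the
critical points. Then
\begin{equation}\label{eq:scale}
w\mapsto\lambda^{-1}S(z+\lambda w)\quad\text{and}\quad
w\mapsto\lambda^{-1}\gamma(z+\lambda w)\quad
\text{are bounded in each }\mc C^k(\{|w|\le\tfrac12\}),
\end{equation}
uniformly for $z$ in bounded sets. Indeed, by Condition~\ref{c:fast} the
matrices $M(w)=\lambda^{-2}\sigma\sigma^T(z+\lambda w)$ are bounded in each
$\mc C^k$, which gives the claim for $\gamma$. Their nonzero eigenvalues lie in a
fixed compact interval of $(0,\infty)$. Cauchy's formula for $M^{1/2}$, on a
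contour around this interval, gives the claim for $S$. In particular, all four
coefficients are Lipschitz.

Let $\xi'_n$ and $\zeta_n$ be independent standard normal vectors, and put
$v_n=\sqrt h\,\xi_n'\,\mathbf 1\{|\xi'_n|\le h^{-1/4}\}$. Define
\begin{equation}\label{eq:chain}
\begin{gathered}
A_v(z)=z+S(z)v+h\gamma(z),\qquad B(z)=z+hV(z)+\delta G(z),\qquad F_v=B\circ A_v,\\
X_{n+1}=F_{v_n}(X_n)+\sqrt{2\beta\delta}\,\zeta_n ,
\end{gathered}
\end{equation}
where $X_0$ has the law of $\bar Z^\veps_0$. Since $|v_n|\le h^{1/4}$, the maps
$A_{v_n}$ and $B$ differ from the identity by maps with small Lipschitz
constant. So they are bijections, and $F_{v_n}$ is $2$-Lipschitz. We write $P$
for the transition kernel of $X$, and $X(t)=X_{\lfloor t/\delta\rfloor}$.

\begin{lemma}\label{l:couple}
The processes $\bar Z^\veps$ and $X$ can be coupled so that, for every $\eta>0$,
\[
\PP\Bigl(\max_{n\le N}U(X_n)<R,\ \ \max_{n\le N}|\bar Z^\veps_{n\delta}-X_n|>\eta\Bigr)\to0 .
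\]
\end{lemma}

\begin{proof}
In \eqref{eq:hmm}, replace every substep that starts outside $E_R$ by the
Euler--Maruyama substep with the coefficients $G$, $V+\gamma$ and $S$. Call the
resulting chain $Z_n$, and let $Z_n'$ be its position after the substep of
length $\tau$. For $z\in E_R$ the Gaussian vector $\sqrt\kappa\,\sigma(z)\xi'$ has
covariance $S(z)^2$, so it can be written as $S(z)$ times a standard normal
vector. Writing $O_2$ for a bound in $L^2(\PP)$, we get from \eqref{eq:local}
\begin{align*}
Z'_n&=Z_n+\tau G(Z_n)+h(V+\gamma)(Z_n)+\sqrt h\,S(Z_n)\xi_n'
+\sqrt{2\beta\tau}\,\xi_n+O_2(h^{3/2}),\\
Z_{n+1}&=Z'_n+(\delta-\tau)G(Z'_n)+\sqrt{2\beta(\delta-\tau)}\,\xi_n''+O_2(h^{3/2}).
\end{align*}
Here $\xi_n,\xi_n',\xi_n''$ are standard normal, independent of each other and of
the first $n$ steps. Put
$\zeta_n=(\sqrt\tau\,\xi_n+\sqrt{\delta-\tau}\,\xi_n'')/\sqrt\delta$ and
\[
\wt X_0=Z_0,\qquad \wt X_{n+1}=F_{v_n}(Z_n)+\sqrt{2\beta\delta}\,\zeta_n .
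\]
The differences $Z_n'-Z_n$ and $A_{v_n}(Z_n)-Z_n$ are $O_2(h^{1/2})$, the fields
$G$ and $V$ are Lipschitz, and $v_n-\sqrt h\,\xi_n'=O_2(h^{3/2})$. Hence
$Z_n-\wt X_n=O_2(h^{3/2})$, uniformly in $n$.

Given the first $n$ steps, $\wt X_{n+1}$ has the law $P(Z_n,\cdot)$, whereas the
chain \eqref{eq:chain} would use $P(\wt X_n,\cdot)$. By the convexity of
relative entropy and its formula for two Gaussians,
\[
\KL\bigl(P(z,\cdot)\,\big\|\,P(z',\cdot)\bigr)
\le\frac{\EE|F_{v_0}(z)-F_{v_0}(z')|^2}{4\beta\delta}
\le\frac{|z-z'|^2}{\beta\delta}.
\]
The chain rule and convexity now give
\[
\KL\bigl(\operatorname{Law}(\wt X_n)_{n\le N}\,\big\|\,
\operatorname{Law}(X_n)_{n\le N}\bigr)
\le\sum_{n<N}\frac{\EE|Z_n-\wt X_n|^2}{\beta\delta}
\le K\frac{h^3}{\delta^2}\to0 .
\]
By Pinsker's inequality there is a coupling in which $X_n=\wt X_n$ for all
$n\le N$, with probability tending to one.

For fixed $\eta$, Chebyshev's inequality and the Gaussian tail bound show that
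$|Z_n-\wt X_n|+|Z_n'-Z_n|$ exceeds $\eta$ with probability $O(h^3)$. Since
$Nh^3\to0$, with probability tending to one $Z_n$ and $Z_n'$ are within $\eta$
of $X_n$ for all $n\le N$. If also $\max_{n\le N}U(X_n)<R$ and $\eta$ is small,
these points lie in $E_R$, and then $Z_n=\bar Z^\veps_{n\delta}$.
\end{proof}

Let $\mc A$ be the algebra of functions on $\Gamma$ that are $\mc C^2$ on the
edges, constant near each vertex, and constant for large $x$. By the
Stone--Weierstrass theorem it is dense in $\mc C(\bar\Gamma)$. For $g\in\mc A$ the
function $f=g\circ Q$ is $\mc C^2$ on all of $\RR^d$, with $V\cdot\nabla f=0$ and
$S\nabla f=0$. The next lemma says that the chain is consistent with the fast
and the slow dynamics, and that it almost preserves volume.

\begin{lemma}\label{l:step}
The chain \eqref{eq:chain} has the following properties.
\begin{enumerate}
\item[(i)] $Pf-f=h\bigl(V\cdot\nabla f+\frac12\divop(S^2\nabla f)\bigr)+o(h)$ for
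$f\in\mc C^2_c(\RR^d)$.
\item[(ii)] $Pf-f=\delta\,(G\cdot\nabla f+\beta\Delta f)+o(\delta)$ for
$f=g\circ Q$ with $g\in\mc A$.
\item[(iii)] $\int\EE f(F_{v_0}(z))\ud z\le(1+K\delta)\int f\ud z$ for all
measurable $f\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $v=v_0$, so that $\EE v=0$, $\EE vv^T=hI+O(h^2)$ and
$\EE|v|^3=O(h^{3/2})$. Part (i) is Taylor's formula, because $\delta=o(h)$.

For (ii), Taylor's formula and $V\cdot\nabla f=0$ give
\[
\EE f(\cdot+\sqrt{2\beta\delta}\,\zeta_0)=f+\delta\beta\Delta f+o(\delta),
\qquad f\circ B=f+\delta\,G\cdot\nabla f+O(h^2),
\]
and the functions $\Delta f$ and $G\cdot\nabla f$ are uniformly continuous. For
(iii), $\divop V=0$ gives $\det DB=1+O(\delta+h^2)$. This finishes the proof if
$\kappa=0$, since $A_v$ is then the identity. If $\kappa>0$, it remains to show
that
\begin{equation}\label{eq:A}
\EE f(A_v(z))=f(z)+O(h^{3/2})\quad\text{for $f$ as in (ii)},\qquad
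\EE J(z)=1+O(h^{3/2})\quad\text{a.e.},
\end{equation}
where $J=\det D(A_v^{-1})$.

Let $\ud\wh Z_t=\gamma(\wh Z_t)\ud t+S(\wh Z_t)\ud W_t$, with $\wh Z_0=z$ and
$W_h=\sqrt h\,\xi'_0$. The generator of $\wh Z$ is
$\frac12\divop(S^2\nabla\,\cdot\,)$ and $S\nabla f=0$, so $f(\wh Z_h)=f(z)$ by
It\^o's formula. The coefficients are Lipschitz, so $\EE|\wh Z_h-z|^2=O(h)$, and
the Euler error $e=A_v(z)-\wh Z_h$ satisfies $\EE|e|^2=O(h^2)$ and
$\EE e=O(h^{3/2})$. Therefore
\[
\EE f(A_v(z))-f(z)=\nabla f(z)\cdot\EE e
+O\bigl(\EE\bigl[|\wh Z_h-z|\,|e|+|e|^2\bigr]\bigr)=O(h^{3/2}).
\]

The Jacobian $J(z)$ equals $1$ outside a fixed compact set, and it is unchanged
when $A_v$ is written in the variable $w$ of \eqref{eq:scale}. By the implicit
function theorem, $J(z)$ is thus a smooth function of $(v,h)$ near $(0,0)$, with
bounds that are uniform over non-critical $z$. Expanding it to second order gives
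$\EE J(z)=1+hq(z)+O(h^{3/2})$, where $q$ is bounded and does not depend on $h$.
For $\varphi\in\mc C_c^\infty(\RR^d)$,
\[
\int\varphi\,(\EE J-1)\ud z=\int\bigl(\EE\varphi(A_v(z))-\varphi(z)\bigr)\ud z
=\frac h2\int\divop(S^2\nabla\varphi)\ud z+o(h)=o(h).
\]
So $q=0$ almost everywhere, which proves \eqref{eq:A}.
\end{proof}

\subsection{The limit of the chain}\label{sec:limit}

The theorem follows from three lemmas. The first bounds the densities of the
chain. The second shows that their limits are functions on the graph with no
jump at the interior vertices. The third uses this to pass from test functions
in $\mc A$ to test functions that satisfy the gluing condition.

\begin{lemma}\label{l:energy}
Let $\rho_n$ be the density of $X_n$ for $n\ge1$. For $0<s<t$ there is a constant
$K$, independent of the law of $X_0$, such that
$\delta\sum_{s\le n\delta\le t}\|\rho_n\|^2_{H^1(\RR^d)}\le K$.
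\end{lemma}

\begin{lemma}\label{l:equilibrium}
Let $0\le s_0<s<t$, and let $\Psi$ be a $[0,1]$-valued function of
$(X(r))_{r\le s_0}$. Every sequence of parameters satisfying \eqref{eq:regime}
has a subsequence along which, for some $\rho\in H^1(\RR^d)$,
\begin{equation}\label{eq:occ}
\EE\Bigl[\Psi\int_s^tf(X(r))\ud r\Bigr]\to\int\rho f\ud z
\qquad\text{for all }f\in L^2(\RR^d).
\end{equation}
Moreover $\rho=u\circ Q$ almost everywhere on $E_R$, where $u$ is continuous at
every interior vertex.
\end{lemma}

\begin{lemma}\label{l:glue}
Let $g\in\mc D(\mc L^Y)$ be supported in $\{x<R+1\}$, and let $\rho$ be as in
Lemma~\ref{l:equilibrium}. There are $g_k\in\mc A$, supported in $\{x<R+1\}$,
such that $g_k\to g$ uniformly and
\[
\int\rho\,\mc L_0(g_k\circ Q)\ud z\to\int\rho\,(\mc L^Yg)\circ Q\ud z .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:energy}]
Norms are those of $L^2(\RR^d)$. For $n\ge1$ let $\wt\rho_n$ be the density of
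$F_{v_n}(X_n)$. By Jensen's inequality and Lemma~\ref{l:step}(iii), the operator
$f\mapsto\EE f\circ F_{v_0}$ has squared norm at most $1+K\delta$. So does its
adjoint, which maps $\rho_n$ to $\wt\rho_n$. The Fourier transform of
$\rho_{n+1}$ at frequency $\omega$ is that of $\wt\rho_n$ times
$e^{-\beta\delta|\omega|^2}$. Since
$1+2\beta\delta|\omega|^2\le e^{2\beta\delta|\omega|^2}$, Plancherel's identity
gives
\begin{equation}\label{eq:energy}
\|\rho_{n+1}\|^2+2\beta\delta\|\nabla\rho_{n+1}\|^2\le\|\wt\rho_n\|^2
\le(1+K\delta)\|\rho_n\|^2 .
\end{equation}
Nash's inequality \cite{Nash} states that
$\|\nabla\rho\|^2\ge c\|\rho\|^{2+4/d}$ for probability densities $\rho\in H^1$.
Hence $a_n=(1+K\delta)^{-n}\|\rho_n\|^2$ satisfies
\[
a_{n+1}\bigl(1+c\delta a_{n+1}^{2/d}\bigr)\le a_n .
\]
Also $a_1\le K\delta^{-d/2}$, because $\rho_1$ is a mixture of Gaussians of
variance $2\beta\delta$. For a large constant $L$, the sequence
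$L(n\delta)^{-d/2}$ starts above $a_1$ and satisfies the reverse inequality,
since $(1+1/n)^{d/2}\le1+cL^{2/d}/(n+1)$. By induction,
$a_n\le L(n\delta)^{-d/2}$. So $\|\rho_n\|$ is bounded for $s/2\le n\delta\le t$,
and summing \eqref{eq:energy} over this range bounds the gradients.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:equilibrium}]
The left side of \eqref{eq:occ} has the form $\int\bar\rho f\ud z$. By the Markov
property at time $s_0$ and Lemma~\ref{l:energy}, the functions $\bar\rho$ are
bounded in $H^1$. Let $\rho$ be a weak limit. For $f\in\mc C_c^2$,
Lemma~\ref{l:step}(i) gives
\[
\frac\delta h\,\EE\bigl[\Psi\,\bigl(f(X(t))-f(X(s))\bigr)\bigr]
=\int\bar\rho\,\bigl(V\cdot\nabla f+\tfrac12\divop(S^2\nabla f)\bigr)\ud z+o(1).
\]
The left side tends to zero. Hence
$\int\rho\,V\cdot\nabla f\ud z=\frac12\int S\nabla\rho\cdot S\nabla f\ud z$, and
by density this holds for all $f\in H^1$. For $f=\rho$ the first integral
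vanishes, since $\divop V=0$. So $S\nabla\rho=0$, and then also
$V\cdot\nabla\rho=0$.

Around a non-critical point of $\{U<R+1\}$, choose a box with coordinates
$(x,w)$ such that $x=U$. In this box $\rho$ depends only on $x$. If $\kappa>0$,
this is because $S\nabla\rho=0$ means $\nabla_w\rho=0$. If $\kappa=0$, then $\rho$
is invariant under the flow of $C$, and by ergodicity it is almost everywhere
constant on almost every $d_i(x)$. An $H^1$ function of one variable is
continuous. So, away from the critical points, $\rho$ has a version that is
continuous and locally constant on the level sets. This defines $u$ inside the
edges.

Let $O_j$ be an interior vertex. A box around a non-critical point
$p\in Q^{-1}(O_j)$ meets one edge above $O_j$ and one edge below, and $u$ tends
to $\rho(p)$ along both. Every edge at $O_j$ arises in this way, since
$b_{ji}>0$. At most three edges meet at $O_j$, so one side has a single edge.
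All the limits of $u$ at $O_j$ therefore equal the limit along that edge.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:glue}]
We first check that $g'$ is bounded. At interior vertices it has finite limits.
At a small distance $r$ from an exterior vertex, non-degeneracy gives
$T_i\asymp r^{d/2-1}$ and $b_i\asymp r^{d/2}$. By \eqref{eq:LY},
$e^{-x/\beta}b_ig'=c_0+O(r^{d/2})$ for some constant $c_0$. As $g$ is bounded and
$r^{-d/2}$ is not integrable at $0$, we have $c_0=0$. So $g'$ is bounded there
too.

Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $[0,1]$ and $\psi=1$ on
$[2,\infty)$. Put $\psi_k=\psi(kr)$, where $r$ is the distance to the nearest
vertex and $k$ is large. Since $\Gamma$ is a tree, there is a unique continuous
$g_k$ that vanishes for large $x$ and satisfies $g_k'=\psi_kg'$. It belongs to
$\mc A$, is supported in $\{x<R+1\}$, and tends to $g$ uniformly. By
\eqref{eq:coarea} and \eqref{eq:LY},
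\[
\int\rho\,\mc L_0(g_k\circ Q)\ud z=\int\rho\,(\psi_k\mc L^Yg)\circ Q\ud z
+\frac12\sum_i\int_{I_i}u\,b_i\,g'\,\psi_k'\ud x .
\]
The first term tends to $\int\rho\,(\mc L^Yg)\circ Q\ud z$, because level sets
have measure zero. In the second term, $\psi_k'$ is supported within $2/k$ of
the vertices. The contribution of an interior vertex $O_j$ tends to
\[
\frac12\,u(O_j)\sum_{i:\,I_i\sim O_j}\pm\, b_{ji}D_ig(O_j)=0,
\]
by the continuity of $u$ and \eqref{eq:glue}. Near an exterior vertex,
$|b_ig'\psi_k'|\le KT_i$. Its contribution is thus at most $K\int|\rho|\ud z$
over a shrinking neighborhood of the extremum, and this tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
\emph{Tightness.} Let $f=g\circ Q$ with $g\in\mc A$. Lemma~\ref{l:step}(ii),
applied to $f$ and $f^2$, gives
\[
\EE\bigl[(f(X_{n+m})-f(X_n))^2\mid X_0,\dots,X_n\bigr]\le Km\delta .
\]
Since $\mc A$ is dense in $\mc C(\bar\Gamma)$ and $\bar\Gamma$ is compact, the
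processes $Q(X(\cdot))$ are tight in $D([0,\infty);\bar\Gamma)$
\cite[Theorems~3.8.6 and 3.9.1]{EK}. Let $y$ be the limit along a subsequence.
It is continuous, because the largest jump of $X$ on a bounded time interval
tends to zero in probability.

\emph{Identification.} Let $g$ be as in Lemma~\ref{l:glue} and let
$0\le s_0<s<t$. Let $\Psi$ be a continuous $[0,1]$-valued function of finitely
many values $Q(X(r))$ with $r\le s_0$, and write $\Psi(y)$ for the same function
of $y$. Take $\rho$ and $g_k$ from Lemmas~\ref{l:equilibrium} and \ref{l:glue}.
By Lemma~\ref{l:step}(ii) and \eqref{eq:occ},
\begin{align*}
\EE\bigl[\Psi(y)\,(g_k(y_t)-g_k(y_s))\bigr]&=\int\rho\,\mc L_0(g_k\circ Q)\ud z,\\
\EE\Bigl[\Psi(y)\int_s^t\mc L^Yg(y_r)\ud r\Bigr]&=\int\rho\,(\mc L^Yg)\circ Q\ud z .
\end{align*}
Letting $k\to\infty$ and then $s\downarrow s_0$ shows that
$g(y_t)-\int_0^t\mc L^Yg(y_r)\ud r$ is a martingale. By Theorem~\ref{t:unique},
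$y$ and $Y$ have the same law until they enter $\{x\ge R\}$.

\emph{Removal of the cutoff.} Let $p_R$ be the probability that $Y$ enters
$\{x\ge R\}$ by time $T$. The laws of $y$ and $Y$ on $[0,T]$ differ by at most
$p_R$ in total variation. By the portmanteau theorem,
$\limsup\PP(\max_{n\le N}U(X_n)\ge R)\le p_R$. With Lemma~\ref{l:couple}, it
follows that the Prokhorov distance between the laws of $Q(\bar Z^\veps_\cdot)$
and $Y$ on $D([0,T];\bar\Gamma)$ has upper limit at most $2p_R$. Every sequence
of parameters has a subsequence as above, so this bound holds without passing to
subsequences. By Condition~\ref{c:Y}, $p_R\to0$ as $R\to\infty$. Both processes
take values in $\Gamma$, so the first assertion follows.

\emph{Observables.} Take $T\ge t$, $\Psi=1$ and $\phi_R=\phi\,\mathbf 1\{U<R\}$.
Applying \eqref{eq:occ} to $g\circ Q$ for $g\in\mc C_c(\Gamma)$ shows that $Q$
maps $\rho\ud z$ to the mean occupation measure of $y$ on $\Gamma$ during
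$[s,t]$. Since $\rho=u\circ Q$ on $E_R$, \eqref{eq:occ} and \eqref{eq:coarea}
give
\[
\int_s^t\EE\phi_R(X(r))\ud r\to\int\rho\,\phi_R\ud z
=\int\rho\;\wh{\phi_R}\circ Q\ud z=\int_s^t\EE\wh{\phi_R}(y_r)\ud r .
\]
By the previous paragraph, the first and last expressions differ from the two
sides of \eqref{eq:obs} by at most $2T\|\phi\|_\infty\,p_R+o(1)$. Letting
$R\to\infty$ proves \eqref{eq:obs}. Finally, \eqref{eq:inv} follows from
\eqref{eq:obs}, the invariance of $\mu$, and \eqref{eq:coarea}.
\end{proof}

\end{document}
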